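# How Much Can Parallel Hastings–Metropolis Chains Gain by Sharing a Histogram?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Parallel Markov chains can use their own histogram as a proposal density. We determine what a finite population can gain in this way, for an arbitrary target, reversible base kernel and finite partition. We consider all Markov schemes which keep an independent sample from the target exactly invariant, and in which the interaction sends chains only to occupied classes. Performance is measured by the decorrelation of population averages in equilibrium. We prove a lower bound for all such schemes, reversible or not, in terms of a variational problem involving only two independent chains. Suppose that an upper bound for the target is known on each class, within a factor $B$ of its mean there. Then a birth-and-merge algorithm, with a random number of chains, attains the lower bound for every observable, up to constants depending only on $B$ and the accuracy. We also bound its error from a Poisson start which dominates the equilibrium. For a target with finitely many non-degenerate wells of equal depth, in fixed dimension, a bounded mean number of chains reduces the decorrelation time of bounded observables from exponential to polynomial in the inverse temperature.

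*Key words:* adaptive algorithm, capacity, Hastings–Metropolis algorithm, interacting Markov chains, meeting time, metastability

## 1. Introduction

A Hastings–Metropolis algorithm (Hastings, 1970) produces a Markov chain which is reversible with respect to a density $f$ known up to a constant. With local proposals, the chain explores each mode of $f$ well but rarely moves between modes. An independence proposal close to $f$ would remove this difficulty, but is seldom available in advance.

Chauveau & Vandekerkhove (2002) proposed to obtain one from the algorithm itself, by running parallel copies and using their histogram. For Lipschitz densities bounded below on a compact set, they showed that this eventually improves on the rate given by a fixed proposal, when the number of copies tends to infinity. Their copies are discarded after use. They left open how to recycle them, and how to balance their number against the gain in speed.

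Interacting samplers which keep all their chains and remain exact have been given by Warnes (2001), Lindsey *et al.* (2022) and Sprungk *et al.* (2023), among others. The theory of the resulting acceleration concerns mainly infinite populations. In that limit, Lindsey *et al.* obtain an asymptotic rate which does not depend on the spectral gap of the underlying chain. Related mean-field results are due to Clarté *et al.* (2022) for collective proposals, and to Lu *et al.* (2019) for birth–death dynamics. These results do not give the gain available to a prescribed number of chains, nor say whether another interaction would do better. Methods which estimate the weights of the modes separately (Lee & Santana-Gijzen, 2025; Monmarché, 2026) are of a different kind and are not considered here.

We answer both questions for exact schemes which interact through a histogram. Let $\rho_t(h)$ be the largest correlation, in equilibrium, between the population sum of a centred observable $h$ at time $t$ and a function of the initial population. We bound the best possible $\rho_t(h)$ on both sides by a quantity defined from two independent chains. The upper bound is attained by one simple algorithm, which needs a bound for $f$ on each class, within a factor $B$ of the mean of $f$ there. The consequence is the following (theorem 3).

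> If some scheme with $N$ chains has $\rho_t(h)\le\varepsilon$ at a time $t\ge1$, then the algorithm, with $LN$ chains on average, has $\rho_{Lt}(h)\le5\sqrt B\,\varepsilon$, where $L=1025/\varepsilon^2$.

This holds for every target, base kernel, finite partition and observable. The competing scheme may be non-reversible, may be designed for the target, and may interact arbitrarily often.

The two-chain quantity gives explicit criteria for bounded observables. No scheme decorrelates a slow function of the classes until the probability that two independent chains have met is of order $1/N$. Conversely, for large $t$ it is enough that $N$ be a large multiple of
$$d(t)=\sum_j\frac1{1+t\lambda_j},$$
where the $\lambda_j$ are the relaxation rates of the base chain projected on the classes. The two criteria agree when the diagonal of the resolvent of that chain is roughly constant.

The class counts of our algorithm form a branching–coalescing system of the type studied by Athreya & Swart (2005), here with site-dependent rates. The closest quantitative work that we know is that of Hartarsky *et al.* (2022). They bound the relaxation time of one such system, with a homogeneous equilibrium on a graph, through resistances and meeting times. We also use the martingale decomposition of Lyons & Zheng (1988), and a truncation of the resolvent at degree two in the spirit of Landim *et al.* (2004). The main new step is proposition 1, which turns a function of two chains into a statistic of the whole population that no exact resampling can change.

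Section 2 defines the schemes and the two-chain problem. The lower bound is proved in section 3. Section 4 introduces the algorithm, and section 5 gives its optimality and its convergence from a biased start. Section 6 contains explicit rates and examples.

## 2. Interacting schemes and a two-chain problem

Let $f$ be a probability density on $\Omega\subset\mathbb R^s$. Let $\Omega$ be partitioned into finitely many classes $c$, with finite volumes $|c|$ and masses $\pi_c=\int_cf>0$. A finite state space is included by using counting measure and one-point classes. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$. A *class function* is a function which is constant on each class.

Let $K$ be any $f$-reversible Markov kernel, for instance a Hastings–Metropolis kernel. For $c\ne c'$ and a class function $g$, define
$$Q(c,c')=\frac1{\pi_c}\int_cf(x)K(x,c')\,dx,\qquad \mathcal E(g)=\frac12\sum_{c\ne c'}\pi_cQ(c,c')\,(g(c)-g(c'))^2 .$$
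The continuous-time chain with rates $Q$ is called the *class chain*. Its total jump rates are at most one, so $\mathcal E(g)\le2\|g\|^2$.

A population $\eta$ is a finite collection of points of $\Omega$, called chains, which may be labelled. Its equilibrium law $\mu$ is either that of $N$ independent draws from $f$, or that of a Poisson process with intensity $Nf$. In both cases we speak of $N$ chains. We denote by $\eta'$ the other chains as seen from a given one: $N-1$ independent draws in the first case, and the same Poisson process in the second.

An *occupancy function* is a function $G(\eta)$ which depends only on the set of occupied classes. It is necessarily bounded. Its Dirichlet form for independent chains, each moving by $K$ at rate one, is
$$\mathcal D(G)=N\,\mathbb E\big[\mathcal E\big(G(\eta'+\cdot)\big)\big].$$

**Definition 1**

A *scheme with $N$ chains* is a non-explosive Markov jump process $(\eta_t)$ with invariant law $\mu$ and finite mean jump rate under $\mu$, whose generator $\mathcal S_t+\mathcal R_t$ is piecewise constant in $t$ and satisfies:

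(a) $\mathcal S_t$ is $\mu$-reversible, and $-\mathbb E_\mu[G\,\mathcal S_tG]\le\mathcal D(G)$ for every occupancy function $G$;

(b) $\mathcal R_t$ leaves $\mu$ invariant, and none of its jumps puts a chain in a class which was empty.

Condition (a) holds if each chain moves by $K$ at a rate at most one. This rate may depend on time, on the label and on the other chains. In (b) there is no limit on the rate, or on the number of chains moved, created or removed at once.

For example, (b) holds when each chain makes independence Hastings–Metropolis steps whose proposal is the histogram of the other chains. It also holds when the histogram comes from a group of frozen chains. This is the method of Chauveau & Vandekerkhove (2002), without the mass that they add to the empty classes.

Smoothed histograms are covered after a change of time. Suppose that each chain, at rate one, makes an independence step with a proposal built from the others. Suppose that this proposal charges an empty class $c$ only if $Q(c,c^*)\ge1/\omega$ for some class $c^*$ occupied by the others. Accepted moves start and end in charged classes. The function $v(c)=G(\eta'+c)-G(\eta')$ vanishes on occupied classes, so the Dirichlet form of this step, given $\eta'$, is at most
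$$2\sum_{c\text{ charged}}\pi_cv(c)^2\le2\omega\sum_{c\text{ charged, empty}}\pi_cQ(c,c^*)(v(c)-v(c^*))^2\le2\omega\,\mathcal E(v).$$
Together with the $K$-moves, these steps therefore satisfy (a) once time is slowed by the factor $1+2\omega$.

Write $S_h(\eta)=\sum_{x\in\eta}h(x)$. We call $h$ *standardized* if $\int hf=0$ and $\|h\|=1$. In that case $\operatorname{Var}_\mu S_h=N$. For $\eta_0\sim\mu$, define the *memory*
$$\rho_t(h)=\Big(\frac1N\operatorname{Var}\,\mathbb E[S_h(\eta_t)\mid\eta_0]\Big)^{1/2}\in[0,1].$$
It is the maximal correlation between $S_h(\eta_t)$ and a function of $\eta_0$. From an initial law at $\chi^2$-distance at most one from $\mu$, the bias of $S_h(\eta_t)/N$ is at most $\rho_t(h)$ standard errors.

We now define the two-chain problem. For a function $w$ of two classes, let $\|w\|$ be its norm in $L^2(\pi\otimes\pi)$, and set
$$\mathcal E_2(w)=\sum_y\pi_y\,\mathcal E(w(\cdot,y))+\sum_x\pi_x\,\mathcal E(w(x,\cdot)),\qquad \|w\|_t^2=\|w\|^2+t\,\mathcal E_2(w).$$
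For a class function $g$ and $h\in L^2(f)$, define
$$\operatorname{Cap}_t(g)=\min\{\|w\|_t^2:\ w(c,c)\ge|g(c)|\text{ for all }c\},\tag{1}$$
$$A_{N,t}(g)=t\,\mathcal E(g)+N\operatorname{Cap}_t(g),\tag{2}$$
$$R_{N,t}(h)=\sup_{g\ne0}\frac{\langle h,g\rangle^2}{\|g\|^2+A_{N,t}(g)},\tag{3}$$
where the supremum is over class functions. The first term of (2) measures how much $g$ changes along one chain in time $t$. The second measures how likely that chain is to meet one of $N$ others where $g$ is large.

Taking absolute values and symmetrizing do not increase $\|w\|_t$. The minimizer in (1) is therefore non-negative and symmetric. Since $\operatorname{Cap}_t$ is non-decreasing in $t$,
$$A_{LN,Lt}(g)\ge L\,A_{N,t}(g),\qquad L\ge1.\tag{4}$$

## 3. A lower bound for all schemes

We first show that an occupancy function with a small Dirichlet form varies slowly, whatever the interaction.

**Lemma 1**

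For every scheme started from $\mu$ and every occupancy function $G$,
$$\mathbb E\big(G(\eta_t)-G(\eta_0)\big)^2\le2t\,\mathcal D(G).$$

*Proof.* A jump of $\mathcal R_u$ can only shrink the set of occupied classes. Since $\mathcal R_u$ preserves $\mu$, the mean rate of change of the number of occupied classes is zero. Hence, $\mu$-almost surely, its jumps leave this set unchanged. The same holds for its adjoint $\mathcal R_u^*$, whose jumps are the reversed ones. Thus neither changes $G$.

The time-reversed process has generator $\mathcal S_u+\mathcal R_u^*$. With $I=\int_0^t\mathcal S_uG(\eta_u)\,du$, the variables
$$M=G(\eta_t)-G(\eta_0)-I,\qquad M^*=G(\eta_0)-G(\eta_t)-I$$
are therefore the terminal values of a forward and of a backward martingale. Each has second moment $-2\int_0^t\mathbb E_\mu[G\,\mathcal S_uG]\,du\le2t\,\mathcal D(G)$. The result follows from $G(\eta_t)-G(\eta_0)=(M-M^*)/2$. ∎

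The sum $S_g$ is not an occupancy function. Counting each occupied class once would give one, but it would jump at every collision, including repeated collisions of the same pair. The next proposition discounts nearby chains gradually.

**Proposition 1**

For every class function $g$ there is an occupancy function $G$ such that
$$\operatorname{Var}_\mu(S_g-G)\le48\,N A_{N,t}(g),\qquad t\,\mathcal D(G)\le160\,NA_{N,t}(g).$$

*Proof.* The positive and negative parts of $g$ satisfy $A_{N,t}(g_\pm)\le A_{N,t}(g)$. By the triangle inequality, it suffices to treat $g\ge0$ with the constants 12 and 40. In this proof we identify a chain with its class.

Let $w$ be the minimizer in (1). Define
$$\sigma(x)=\sqrt N\,\|w(x,\cdot)\|,\qquad \tilde w(x,y)=\big(w(x,y)-\sigma(x)-\sigma(y)\big)_+,\qquad\tilde g=(g-2\sigma)_+ .$$
Then $\tilde w(c,c)\ge\tilde g(c)$. By Markov's inequality,
$$\pi\{y:\tilde w(x,y)>0\}\le1/N\quad\text{for every }x.\tag{5}$$
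This also holds if $\sigma(x)=0$, since then $w(x,\cdot)=0$. If a class function $\phi$ is supported on a set of mass at most $j/N$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,S_\phi(\eta')^2\le N\|\phi\|^2+N^2\langle\phi,1\rangle^2\le(1+j)N\|\phi\|^2 .\tag{6}$$

Now set
$$G(\eta)=\max_{\xi\subset\eta}\Big\{\sum_{x\in\xi}\tilde g(x)-\sum_{\{x,y\}\subset\xi}\tilde w(x,y)\Big\},\tag{7}$$
where $\xi$ ranges over all sub-populations, including the empty one, and the second sum is over pairs of distinct chains. Suppose that $\xi$ has two chains in a class $c$. Removing one of them changes the expression in braces by at least $\tilde w(c,c)-\tilde g(c)\ge0$. The maximum is thus attained with at most one chain per class, and $G$ is an occupancy function.

*The variance.* We have
$$\tilde g(x)-\sum_{y\in\eta'}\tilde w(x,y)\le G(\eta'+x)-G(\eta')\le\tilde g(x).$$
The first inequality follows by adding $x$ to a maximizer for $\eta'$. The second follows by removing $x$, if present, from a maximizer for $\eta'+x$. Since $0\le g-\tilde g\le2\sigma$, the function $Z=S_g-G$ satisfies
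$$0\le Z(\eta'+x)-Z(\eta')\le2\sigma(x)+\sum_{y\in\eta'}\tilde w(x,y).$$
By (5) and (6), the right-hand side has second moment at most $(2+\sqrt2)^2\sigma(x)^2\le12\sigma(x)^2$. We now use
$$\operatorname{Var}_\mu Z\le N\sum_x\pi_x\,\mathbb E\big(Z(\eta'+x)-Z(\eta')\big)^2 .$$
For a fixed number of chains this is the Efron–Stein inequality (Boucheron *et al.*, 2013, ch. 3). In the Poisson case it is the Poincaré inequality (Last & Penrose, 2018, ch. 18). It gives
$$\operatorname{Var}_\mu Z\le12N\|\sigma\|^2=12N^2\|w\|^2\le12NA_{N,t}(g).$$

*The Dirichlet form.* Fix two classes $x,x'$. Put
$$\Delta=\sqrt N\,\|w(x,\cdot)-w(x',\cdot)\|,\qquad\phi(y)=|\tilde w(x,y)-\tilde w(x',y)|.$$
Then $|\sigma(x)-\sigma(x')|\le\Delta$, so $\phi(y)\le|w(x,y)-w(x',y)|+\Delta$. By (5), the support of $\phi$ has mass at most $2/N$. Hence $N\|\phi\|^2\le2\Delta^2+4\Delta^2$, and (6) gives $\mathbb E\,S_\phi(\eta')^2\le18\Delta^2$.

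Comparing the expressions in (7) for each $\xi$, we get
$$|G(\eta'+x)-G(\eta'+x')|\le|g(x)-g(x')|+2\Delta+S_\phi(\eta').$$
Since $2(2+\sqrt{18})^2<80$, the second moment of the left-hand side is at most $2(g(x)-g(x'))^2+80\Delta^2$. Multiply by $N\pi_xQ(x,x')/2$ and sum over $x\ne x'$. As $w$ is symmetric, this yields
$$\mathcal D(G)\le2N\mathcal E(g)+40N^2\mathcal E_2(w).$$
Therefore $t\,\mathcal D(G)\le40NA_{N,t}(g)$. ∎

**Theorem 1**

For every scheme with $N$ chains, every $t>0$, every standardized $h$ and every class function $g$,
$$\rho_t(h)\,\|g\|\ \ge\ |\langle h,g\rangle|-32\sqrt{A_{N,t}(g)}.\tag{8}$$

*Proof.* We may assume $\langle h,g\rangle\ge0$. Write $A=A_{N,t}(g)$ and take $G$ from proposition 1. The standard deviation of $S_g-G$ is at most $7\sqrt{NA}$. By lemma 1, that of $G(\eta_t)-G(\eta_0)$ is at most $18\sqrt{NA}$. Since $\operatorname{Cov}_\mu(S_g,S_h)=N\langle h,g\rangle$ and $\operatorname{Var}_\mu S_h=N$,
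$$\operatorname{Cov}\big(G(\eta_0),S_h(\eta_t)\big)\ge N\big(\langle h,g\rangle-25\sqrt A\big).$$
On the other hand, conditioning on $\eta_0$ shows that this covariance is at most
$$\sqrt N\rho_t(h)\,(\operatorname{Var}_\mu G)^{1/2}\le N\rho_t(h)\big(\|g\|+7\sqrt A\big).$$
As $\rho_t(h)\le1$, (8) follows. ∎

## 4. Recycling the chains through the histogram

An independence step draws a point from the histogram and gives up an existing point. We carry out these two operations separately, as in birth–death samplers for point processes (Geyer & Møller, 1994). Put $\theta_c=Nπ_c$. In sections 4 and 5 we assume:

**(U)** Numbers $F_c$ are known such that $N|c|f(x)\le F_c$ for $x\in c$, and $F_c\le B\theta_c$ for a constant $B\ge1$.

For one-point classes, (U) holds with $B=1$. If $\log f$ has a known Lipschitz constant $\Lambda$ and the classes have diameter at most $\delta$, one evaluation of $f$ in a class gives $F_c$ with $B=e^{2\Lambda\delta}$. The algorithm uses only the function $Nf$, which is a multiple of the unnormalized target. Choosing this multiple fixes $N$, which is then observed as the mean size of the population.

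To *refresh* a chain is to redraw it from $f$ restricted to its class. By rejection, this takes at most $B$ trials on average. The algorithm consists of three moves.

(1) At rate one, each chain is refreshed, makes one step of $K$, and is refreshed again.

(2) At rate one, each chain proposes a point $y$ uniformly in its class $c$. A new chain is created at $y$ with probability $\kappa_cN|c|f(y)$, where $\kappa_c=\min\{1,1/F_c\}$.

(3) Each ordered pair of distinct chains in a class $c$ merges at rate $\kappa_c$. The first chain is removed and the second is kept.

The points proposed in move (2) are draws from the current histogram. No chain has to be discarded for having contributed to it.

The class counts $n=(n_c)$ form a Markov process. Chains move independently with rates $Q$. The count $n_c$ increases at rate $\beta_cn_c$ and decreases at rate $\kappa_cn_c(n_c-1)$, where
$$\beta_c=\kappa_c\theta_c,\qquad \min\{1,\theta_c\}/B\le\beta_c\le1.\tag{9}$$
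The birth rates are linear, so there is no explosion.

A birth at $y\in c$ has intensity $n_c\kappa_cNf(y)$, and the reverse removal has rate $n_c\kappa_c$. Thus moves (2) and (3) are reversible for the Poisson law $\mu$ and satisfy (b). Move (1) is reversible and satisfies (a) with equality. The algorithm is therefore a scheme with $N$ chains. In equilibrium it uses on average $N$ steps of $K$ and $O(BN)$ further evaluations of $f$ per unit time.

For a function $G$ of the counts, write $D_cG(n)=G(n+e_c)-G(n)$, where $e_c$ is the $c$th unit vector. The Poisson identity $\mathbb E[n_cG(n)]=\theta_c\,\mathbb EG(n+e_c)$ gives
$$\operatorname{Cov}(n_c,G)=\theta_c\,\mathbb ED_cG.\tag{10}$$
It also shows that the Dirichlet form of the count process is
$$\mathcal F(G)=\frac12\sum_{c\ne c'}\theta_cQ(c,c')\,\mathbb E(D_cG-D_{c'}G)^2+\sum_c\beta_c\theta_c\,\mathbb E(D_cG+D_cD_cG)^2 .\tag{11}$$

**Lemma 2**

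Let $G\in L^2(\mu)$ be a function of the counts with $\mathcal F(G)<\infty$. Put $g(c)=\mathbb ED_cG$, $w(c,c')=\mathbb ED_cD_{c'}G$ and $r(c)=g(c)+w(c,c)$. Then
$$\frac{\mathbb EG^2+t\mathcal F(G)}N\ge\|g\|^2+t\,\mathcal E(g)+\frac N2\|w\|_t^2+\frac tB\sum_c\pi_c\min\{1,\theta_c\}\,r(c)^2 .$$

*Proof.* Consider the polynomials
$$n_c-\theta_c,\qquad(n_c-\theta_c)(n_{c'}-\theta_{c'})\quad(c<c'),\qquad(n_c-\theta_c)^2-n_c .$$
They are centred and mutually orthogonal, with squared norms $\theta_c$, $\theta_c\theta_{c'}$ and $2\theta_c^2$. By the Poisson identity, their inner products with $G$ are $\theta_cg(c)$, $\theta_c\theta_{c'}w(c,c')$ and $\theta_c^2w(c,c)$. Bessel's inequality gives
$$\mathbb EG^2\ge N\|g\|^2+\tfrac12N^2\|w\|^2 .$$
The same inequality, with the constant and the linear polynomials, gives
$$\mathbb E(D_cG-D_{c'}G)^2\ge(g(c)-g(c'))^2+N\|w(c,\cdot)-w(c',\cdot)\|^2 .$$
Since $w$ is symmetric, the first sum in (11) is at least $N\mathcal E(g)+\frac12N^2\mathcal E_2(w)$. By Jensen's inequality the second is at least $\sum_c\beta_c\theta_cr(c)^2$. We conclude with (9). ∎

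**Proposition 2**

Assume (U) and start the algorithm from $\mu$. For every class function $h$ with $\|h\|\le1$, centred or not, and all $u\ge t\ge1$,
$$\operatorname{Cov}\big(S_h(\eta_0),S_h(\eta_u)\big)\le11BN\big(R_{N,t}(h)+1/t\big).$$

*Proof.* Let $\mathcal L$ be the self-adjoint generator of the count process. Put $H=S_h-\mathbb ES_h$ and $G=(I-t\mathcal L)^{-1}H$. Since $e^{-u\lambda}\le(1+t\lambda)^{-1}$ for $\lambda\ge0$, the covariance is at most
$$N\Psi:=\mathbb E[HG]=\mathbb EG^2+t\mathcal F(G).$$
Let $g,w,r$ be as in lemma 2. By (10), $\Psi=\langle h,g\rangle$.

Write $r=r_0+r_1$, where $r_0$ is supported on $\{\theta_c\le1\}$ and $r_1$ on $\{\theta_c>1\}$. Define
$$g'=g-r_1,\qquad w'(x,y)=-w(x,y)+r_0(x)\,\mathbb I_{x=y}.$$
Then $w'(c,c)=g'(c)$ for every $c$, so $|w'|$ is admissible in (1) and $\operatorname{Cap}_t(g')\le\|w'\|_t^2$. We use $\mathcal E\le2\|\cdot\|^2$, $\mathcal E_2\le4\|\cdot\|^2$ and $t\ge1$ to get
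$$\|g'\|^2+A_{N,t}(g')\le2\big(\|g\|^2+t\,\mathcal E(g)\big)+6t\|r_1\|^2+2N\|w\|_t^2+10t\sum_c\pi_c\theta_cr_0(c)^2 .$$
By lemma 2, the right-hand side is at most $10B\Psi$, and $\|r_1\|^2\le B\Psi/t$. Therefore
$$\Psi=\langle h,g'\rangle+\langle h,r_1\rangle\le\sqrt{10B\Psi R_{N,t}(h)}+\sqrt{B\Psi/t}\le\sqrt{11B\Psi\,\big(R_{N,t}(h)+1/t\big)},$$
which proves the proposition. ∎

## 5. Convergence and optimality of the algorithm

**Theorem 2**

Under (U), for every standardized $h$ and $t\ge1$, the algorithm satisfies
$$\rho_t(h)^2\le12B\big(R_{N,t}(h)+1/t\big).$$

*Proof.* Write $h=\bar h+h^\circ$, where $\bar h$ is the class function given by the $f$-averages of $h$ over the classes. Then $R_{N,t}(\bar h)=R_{N,t}(h)$. By reversibility, the variance of $\mathbb E[S_{\bar h}(\eta_t)\mid\eta_0]$ is the covariance of $S_{\bar h}$ at lag $2t$, which is bounded by proposition 2.

Given the history of the classes, a chain which has been born or has made move (1) is distributed as $f$ restricted to its class. Hence
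$$\mathbb E[S_{h^\circ}(\eta_t)\mid\eta_0]=\sum_{x\in\eta_0}p_xh^\circ(x),$$
where $p_x\le e^{-t}$ is the probability that $x$ is still present and has not made move (1). This probability depends only on the initial classes. Given these classes, the $h^\circ(x)$ are independent and centred. This term is thus orthogonal to the first, and its variance is at most $Ne^{-2t}\le N/t$. ∎

Let $\rho^*_{N,t}(h)$ be the infimum of $\rho_t(h)$ over all schemes with $N$ chains, of fixed or Poisson size.

**Theorem 3**

Assume (U). For every standardized $h$, every $t\ge1$ and every $L\ge1$,
$$R_{LN,Lt}(h)-\frac{1024}L\ \le\ \rho^*_{N,t}(h)^2\ \le\ 12B\Big(R_{N,t}(h)+\frac1t\Big).\tag{12}$$
In particular, suppose that some scheme with $N$ chains has $\rho_t(h)\le\varepsilon$, where $0<\varepsilon\le1$. Then, with $L=1025/\varepsilon^2$, the algorithm with $LN$ chains has $\rho_{Lt}(h)\le5\sqrt B\,\varepsilon$.

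*Proof.* The upper bound is theorem 2. For any scheme and any class function $g$, we combine (8), (4) and the Cauchy–Schwarz inequality:
$$\langle h,g\rangle^2\le\Big(\rho_t(h)\|g\|+32\sqrt{A_{LN,Lt}(g)/L}\Big)^2\le\Big(\rho_t(h)^2+\frac{1024}L\Big)\big(\|g\|^2+A_{LN,Lt}(g)\big).$$
This gives the lower bound.

Assumption (U) holds for $LN$ chains with the bounds $LF_c$ and the same $B$. Theorem 2 and the lower bound then give, for the algorithm,
$$\rho_{Lt}(h)^2\le12B\,(\varepsilon^2+1025/L)=24B\varepsilon^2 .$$
∎

So far the population has started in equilibrium. The next result allows a start in which the modes have wrong weights.

**Theorem 4**

Assume (U). Let the initial counts be independent Poisson variables with means $\gamma_c$, where $\theta_c\le\gamma_c\le b\,\theta_c$, and refresh every chain at time 0. For $t\ge1$, the population $\eta_t$ can be coupled with a Poisson process $\xi_t$ of intensity $Nf$ so that $\xi_t\subset\eta_t$ and
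$$\frac1N\,\mathbb E|\eta_t\setminus\xi_t|\le11B(b-1)\big(R_{N,t}(1)+1/t\big).\tag{13}$$

For instance, suppose that an initial density satisfies $a_0f\le p^0\le b_0f$. A Poisson number of draws from $p^0$, with mean $N/a_0$, meets the hypothesis with $b=b_0/a_0$. The population is then an exact sample from $f$, together with an excess bounded by (13).

*Proof.* Attach to each chain a set of ancestors among the initial chains. An initial chain is its own ancestor, a new chain receives the set of its parent, and the survivor of a merger receives the union of the two sets.

Fix a subset of the initial chains, and call a chain marked if it has an ancestor in this subset. Marked chains move and give birth at the usual rates. A merger lowers their number only if both chains are marked. The marked counts therefore evolve as the count process started from that subset.

Split $\eta_0$ into independent Poisson populations $\xi_0$ and $\zeta_0$, with class means $\theta_c$ and $\gamma_c-\theta_c$. Let $\xi_t$ consist of the chains with an ancestor in $\xi_0$. Its counts are stationary. Given the classes and the genealogy, all positions are independent draws from $f$ restricted to the classes. Hence $\xi_t$ is Poisson with intensity $Nf$.

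Let $\Phi(n)$ be the expected size at time $t$ of the count process started from $n$. Take a chain of $\zeta_0$ in class $c$. By the marking property, the expected number of its descendants outside $\xi_t$ is $\mathbb E_\mu D_c\Phi\ge0$. Every chain of $\eta_t\setminus\xi_t$ has an ancestor in $\zeta_0$. Using (10), we get
$$\mathbb E|\eta_t\setminus\xi_t|\le(b-1)\sum_c\theta_c\,\mathbb E_\mu D_c\Phi=(b-1)\operatorname{Cov}(|\xi_0|,|\xi_t|).$$
Proposition 2 with $h=1$ gives (13). ∎

## 6. Explicit rates and examples

### 6.1. Meeting probabilities and the spectrum

Let $m(t)$ be the probability that two independent stationary class chains are in the same class at some moment before an independent exponential time of mean $t$.

Let $\Gamma_t$ be the resolvent kernel of the class chain, defined by
$$\langle\Gamma_t(\cdot,y),v\rangle+t\,\mathcal E(\Gamma_t(\cdot,y),v)=v(y)$$
for all class functions $v$. It is symmetric and non-negative. Put
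$$\ell_t(c)=\Gamma_t(c,c)=\sup_{v\ne0}\frac{v(c)^2}{\|v\|^2+t\,\mathcal E(v)},\qquad d(t)=\sum_c\pi_c\ell_t(c)=\sum_j\frac1{1+t\lambda_j},\tag{14}$$
where $0=\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $\mathcal E$ in $L^2(\pi)$.

**Proposition 3**

(i) For every scheme with $N$ chains and every standardized class function $h$,
$$\rho_t(h)\ge1-32\big(t\,\mathcal E(h)+Nm(t)\|h\|_\infty^2\big)^{1/2}.$$
Moreover,
$$m(t)\le\min\Big\{(1+2t)\sum_c\pi_c^2,\ \frac2{\min_c\ell_t(c)}\Big\}.$$

(ii) For every $h\in L^2(f)$ with class averages $\bar h$,
$$R_{N,t}(h)\le\sum_c\pi_c\,\bar h(c)^2\,\frac{\ell_t(c)}{\ell_t(c)+N}\le\|\bar h\|_\infty^2\,\frac{d(t)}N .$$
If $h$ is standardized, then also $R_{N,t}(h)\le1/(1+t\lambda_2)$.

*Proof.* (i) Let $u(x,y)$ be the meeting probability from $(x,y)$. It equals one on the diagonal. Off the diagonal it satisfies $(I-t\mathcal L_2)u=0$, where $\mathcal L_2$ is the generator of the pair. It is therefore the minimizer in (1) for $g=1$, and
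$$\operatorname{Cap}_t(1)=\langle u,(I-t\mathcal L_2)u\rangle=\langle1,(I-t\mathcal L_2)u\rangle=\langle1,u\rangle=m(t).$$
Hence $\operatorname{Cap}_t(h)\le m(t)\|h\|_\infty^2$, and the first claim is (8) with $g=h$.

The indicator of the diagonal, used in (1), gives the first bound on $m(t)$. For the second, put $\ell=\min_c\ell_t(c)$ and $w=\min\{1,\Gamma_t/\ell\}$, which equals one on the diagonal. The map $v\mapsto\min\{1,v\}$ is non-decreasing, 1-Lipschitz and vanishes at zero. So, for each $y$,
$$\|w(\cdot,y)\|^2+t\,\mathcal E(w(\cdot,y))\le\frac{\langle\Gamma_t(\cdot,y),w(\cdot,y)\rangle+t\,\mathcal E(\Gamma_t(\cdot,y),w(\cdot,y))}\ell=\frac1\ell .$$
By symmetry, $\|w\|_t^2\le2/\ell$.

(ii) Apply (14) to $v=w(\cdot,c)$ and average over $c$. This gives $\operatorname{Cap}_t(g)\ge\sum_c\pi_cg(c)^2/\ell_t(c)$. The denominator of (3) is thus at least $\sum_c\pi_c(1+N/\ell_t(c))g(c)^2$, and the Cauchy–Schwarz inequality gives the first claim. For standardized $h$ we have $\langle h,g\rangle^2\le\operatorname{Var}_\pi g$, while $\|g\|^2+t\,\mathcal E(g)\ge(1+t\lambda_2)\operatorname{Var}_\pi g$. ∎

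Suppose that $\min_c\ell_t(c)$ is comparable with $d(t)$, as it is for a transitive class chain. Consider a bounded class function which the base chain has hardly moved by a large time $t$. Proposition 3 and theorem 2 then show that a number of chains of order $d(t)$ is necessary to decorrelate it by that time, and is sufficient under (U).

The first bound on $m(t)$ describes the effect of dimension. For any scheme, such an observable keeps its memory until $Nt$ is of order $1/\sum_c\pi_c^2$. When the mass is spread over exponentially many classes, this product must be exponentially large.

### 6.2. A density bounded above and below

Let $\Omega=[0,1]^s$, with opposite faces identified, be divided into $k^s$ equal cubes, $k\ge3$. Suppose that $f$ lies between two known positive constants, so that (U) holds. Let $K$ be the Metropolis kernel which proposes a shift of $\pm1/k$ along a random axis. One chain needs a time of order $k^2$.

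The masses $\pi_c$ and the flows $\pi_cQ(c,c')$ are comparable with those of simple random walk on $\mathbb Z_k^s$. By (14), all the $\ell_t(c)$ are therefore comparable with $\sum_j(1+t|j|^2/k^2)^{-1}$, where the sum is over integer vectors $j\in(-k/2,k/2]^s$. For $1\le t\le k^2$ this gives the second column of table 1.

Fix $\varepsilon\in(0,1)$. Let $T_N$ be the least time at which some scheme with $N$ chains has $\rho_t(h)\le\varepsilon$ for all standardized $h$.

For a lower bound on $T_N$, apply proposition 3(i) to a standardized discrete cosine of the first coordinate. This function is bounded and has $\mathcal E(h)\asymp k^{-2}$. For an upper bound, use theorem 2 with $R_{N,t}(h)\le\min\{1/(1+t\lambda_2),\max_c\ell_t(c)/N\}$. Both bounds lead to the smaller of $k^2$ and the solution of $d(t)\asymp N$.

Table 1. *Orders of magnitude for $1\le N\le c_0k^s$. The constant $c_0>0$ and the implied constants depend only on $s$, $\varepsilon$ and the bounds on $f$*

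| dimension | $d(t)$ | $T_N$ |
|---|---|---|
| $s=1$ | $k/\sqrt t$ | $k^2/N^2$ |
| $s=2$ | $(k^2/t)\log(2t)$ | $\min\{k^2,\ (k^2/N)\log(2k^2/N)\}$ |
| $s\ge3$ | $k^s/t$ | $\min\{k^2,\ k^s/N\}$ |

These are the familiar time scales of coalescing random walks. The table says that no scheme improves on them. In one dimension, $N$ chains divide the time by $N^2$. From dimension three on, the order of the time does not change until $N$ reaches $k^{s-2}$.

### 6.3. A multimodal example

Let $U_1,\dots,U_J$ be disjoint sets of classes, each connected for $Q$, with total mass at least $1-\delta$. Restrict the class chain to $U_i$ by suppressing the jumps which leave it. Let $\tau_i$ be the sum of the reciprocals of its non-zero eigenvalues. This is the mean time it takes to hit a target drawn from its equilibrium (Aldous & Fill, 2002, ch. 3). Put $\tau=\sum_i\tau_i$.

Dropping from the denominator in (14) all terms which are not internal to $U_i$ gives $\sum_{c\in U_i}\pi_c\ell_t(c)\le1+\tau_i/t$. By proposition 3(ii),
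$$R_{N,t}(h)\le\|h\|_\infty^2\Big(\delta+\frac{J+\tau/t}N\Big).\tag{15}$$
The rates of passage between the $U_i$ do not appear in this bound.

Now let $f\propto e^{-kV}$ on the torus of section 6.2, with the same classes and kernel. Assume that $V$ is $C^2$, has a known Lipschitz constant, and has exactly $J\ge2$ global minima, all non-degenerate. Then $B$ is bounded as $k\to\infty$.

Take for $U_i$ a cube of classes of half-side $Ck^{-1/2}$ around the $i$th minimum. By Laplace's method, $\delta$ is as small as we wish for a fixed large $C$ and all large $k$. On each $U_i$ the density varies by a bounded factor. There are $O(k^{s/2})$ classes in $U_i$, and hitting times on a graph of bounded degree with comparable weights are at most quadratic in the number of vertices. Hence $\tau=O(k^s)$.

By (15) and theorem 2, a mean number of chains independent of $k$ brings the memory of uniformly bounded standardized observables below any fixed level in time $O(k^s)$. Theorem 4 gives the same conclusion for the relative excess, from a dominating start with bounded $b$.

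For independent chains the situation is different. The standardized indicator of the classes meeting a small fixed ball around one minimum has $\mathcal E(h)\le e^{-c_1k}$, for some $c_1>0$ and all large $k$. Its memory stays close to one for an exponentially long time, whatever their number.

## 7. Conclusion

For exact Markov schemes which interact through occupied classes, the possible gain on population averages is determined, in the sense of (12), by a problem involving two independent chains. Under (U), one algorithm attains it for every target and observable, without discarding the chains which build its histogram. Faster resampling, collective resampling and non-reversible resampling can improve only the constants.

The results have limits. The memory concerns population averages, and is not the total variation mixing time of the whole population. Theorem 4 needs a start which already covers the target, so it says nothing about finding new modes. The lower bound does not cover schemes which are exact only as $N\to\infty$, or which store past positions without counting them as chains. Finally, the lower bound holds for populations of fixed size, while the matching algorithm has a Poisson size. We have not determined when a scheme of fixed size attains the same bound.
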